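# Actions, Labels, and Symmetry: Passive Learning of Permutation Automata From Pairwise Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation automata have long been known to be learnable by an agent that chooses its own actions. For an agent that only watches a random walk, the known polynomial-time guarantees need randomly labeled states or a well-conditioned set of frequent tests. We remove these assumptions whenever every action can be undone by another. Every such automaton is exactly learnable from one passive walk, in time polynomial in either its number of states or its diversity. The algorithm trains a representation of the actions, layer by layer, from bits that say whether two labels are equal. It then needs one full label per class. The representation is agnostic: on an automaton of any size, it competes with the best invariant subspace of a given dimension. Without inverse actions, passive learning is as hard as learning with rounding.

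## 1. Introduction

Consider an unknown finite automaton in which every letter permutes the states and every state carries a label. Someone else feeds it random letters. We see the letters and the labels, but we never see the states and cannot reset the machine. Can we identify it efficiently just by watching?

If we may choose the letters, the answer is yes. Rivest and Schapire (1993, 1994) learn permutation automata in time polynomial in the number of states, or in the *diversity*, which can be exponentially smaller. Freund et al. (1997) learn from a passive walk, but they assume random labels, so that very short words tell states apart. To our knowledge, passive learning of permutation automata with arbitrary labels has remained open. The difficulty is that only long words may be informative, and a passive learner should not expect to see any given long word.

Our starting point is the work of Duan, Chang, and Príncipe (2023) on classification. They call the bit recording whether two examples share a class a *sufficient label*. They show that such bits suffice to train the hidden layers of a classifier. The layers are then frozen, and a linear head is fitted with very few full labels.

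In this work, we apply that design to automata whose letters have inverses. Cut a segment of the walk at its midpoint and read the first half backward. The two halves are then independent experiments launched from the same hidden state. The sufficient label of the endpoints says whether their outcomes agree, so it is a sample of a positive semidefinite kernel on words. We align a layered feature map with this kernel, one letter at a time. No long word needs to occur twice.

**Contributions**

We prove the following results.

1. Sufficient labels determine, in polynomial time, a small orthogonal representation of the letters. It explains the labels nearly as well as the best invariant subspace of a given dimension.
2. Every permutation automaton with inverse letters is exactly learnable from a single passive walk. The time is polynomial in its number of states or in its diversity.
3. Given independent segments of the walk, neither quantity needs to be small. We obtain agnostic prediction, and a mistake bound that depends only on the rank.
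4. Without inverse letters, the second result would give a polynomial-time algorithm for learning with rounding.

**Paper Structure**

Section 2 presents the algorithm and the exact learning theorem. Section 3 treats large automata, and Section 4 gives the hardness result. Section 5 discusses related work, and Section 6 concludes. All proofs are in the appendices.

## 2. A Theoretical Framework for Learning Automata by Watching

We fix the setting, describe the algorithm, and then state its guarantees.

### 2.1 Notations and Settings

#### 2.1.1 Some Notations

We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $M^*$ for the adjoint. Standard basis vectors are $e_i$. Expectations over finite sets are uniform. Running times count real arithmetic operations, with symmetric eigendecomposition as a polynomial-time primitive.

#### 2.1.2 Data

An automaton has a set $X$ of $N$ states, an alphabet $\Sigma$ of $m$ letters, and an arbitrary labeling $y:X\to\mathbb N$. Each letter acts by a permutation $x\mapsto xa$. We assume every state is reachable from every other.

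The automaton is **reversible** if there is a known involution $a\mapsto\bar a$ on $\Sigma$ with $xa\bar a=x$ for all $x$. Rubik's Cube and all undirected Cayley and Schreier graphs are examples. For $w=a_1\cdots a_j$, put $\bar w=\bar a_j\cdots\bar a_1$.

A **passive walk** starts at an arbitrary state $x_0$ and applies independent uniform letters. It is convenient to add $m$ idle letters, each fixing every state and equal to its own inverse. Call the enlarged alphabet $\Gamma$, and put $k=2m$. The learner turns a walk over $\Sigma$ into a uniform walk over $\Gamma$ by inserting idle letters at random.

#### 2.1.3 Tests, Diversity, and Rank

Let $\mathbb H$ be the real Hilbert space of functions $X\to\ell^2(\mathbb N)$, with $\langle g,h\rangle=\mathbb E_x\langle g(x),h(x)\rangle$. Encode the labeling as the unit vector $f\in\mathbb H$ given by $f(x)=e_{y(x)}$.

Define $(U_wg)(x)=g(xw)$. These operators are orthogonal, with $U_{uw}=U_uU_w$. In a reversible automaton, $U_w^*=U_{\bar w}$.

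A **test** is a function of the form $U_wf$. The **diversity** $D$ is the number of distinct tests. The **update graph** records how each $U_a$ permutes the tests. The **rank** $d_*$ is the dimension of their span, so $d_*\le\min(D,N^2)$.

A subspace $E\subset\mathbb H$ is **invariant** if $U_aE=E$ for every $a$. With $P_E$ the orthogonal projection onto $E$, our benchmark is

$$\mathrm{opt}_d=\inf\{\|f-P_Ef\|^2:\ E\text{ invariant},\ \dim E\le d\}.$$

It vanishes when $d\ge d_*$.

#### 2.1.4 Pairwise Data

Put

$$K(w)=\langle f,U_wf\rangle=\Pr_x[y(x)=y(xw)].$$

**Definition 1.** A *pair of length $\ell$ and bias $\beta$* consists of a uniform word $w\in\Gamma^\ell$, independent of all earlier pairs, and a bit $T$ such that

$$\big|\,\mathbb E[T\mid w,\text{ earlier pairs}]-K(w)\,\big|\le\beta.$$

A walk segment from a fresh uniform state, with the sufficient label of its endpoints, is a pair of bias zero. Appendix B obtains pairs of small bias from a single walk.

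### 2.2 How to Learn From a Passive Walk

A *feature map of depth $j$* is a vector-valued function on $\Gamma^j$. For two feature maps, possibly of different depths, define

$$G(\phi,\psi)=\mathbb E_{u,w}\big[K(\bar uw)\,\phi(u)\psi(w)^\top\big].$$

We estimate this matrix by drawing fresh pairs, parsing each word as $\bar uw$, and averaging $T\phi(u)\psi(w)^\top$.

The inputs are an integer $d\ge1$ and numbers $\epsilon,\eta,\delta\in(0,1)$. Set

$$\theta=\frac{\epsilon}{8d},\quad \gamma=\frac{\epsilon^2}{24d},\quad t=\Big\lceil\frac{16kd}{\gamma^2\eta^2}\Big\rceil,\quad \zeta=\frac{\gamma\eta^2}{100t},\quad R=\Big\lceil\frac d\zeta\Big\rceil.\tag{1}$$

Every matrix is estimated to operator-norm accuracy $\zeta/2$. Let $\hat G(\phi)$ be the symmetrized estimate of $G(\phi,\phi)$, plus $(\zeta/2)I$.

To **add a layer** to $\phi$, first widen it by one letter:

$$\phi'(aw)=\sqrt k\,e_a\otimes\phi(w).$$

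Let $Q$ hold the top $R$ orthonormal eigenvectors of $\hat G(\phi')$, or all of them if there are fewer. Replace $\phi$ by $Q^\top\phi'$ and freeze $Q$. Among matrices of its size with orthonormal columns, $Q$ maximizes the empirical mean of $T\langle Q^\top\phi'(u),Q^\top\phi'(w)\rangle$. Each layer is thus trained to align its kernel with the sufficient labels.

**Step 1 (Training the Representation).**

1. Start from the constant map $\phi=1$ of depth zero, and add $t$ layers.
2. Let $Q$ and $\Lambda$ hold the top $d$ eigenvectors and eigenvalues of $\hat G(\phi)$. Replace $\phi$ by $(\Lambda+\theta I)^{-1/2}Q^\top\phi$.
3. Add $t$ more layers.
4. Find an interval $(\mu,\mu+\gamma)\subset[\epsilon/4,\epsilon/2]$ containing no eigenvalue of $\hat G(\phi)$. Let $Q$ and $\Lambda$ hold the eigenpairs above it, and put $\psi=\Lambda^{-1/2}Q^\top\phi$.
5. For $a\in\Sigma$, put $\psi_a(bw)=k\,\mathbf 1(b=a)\,\psi(w)$. Let $C_a$ be the estimate of $G(\psi,\psi_a)$, and let $B_a$ be its orthogonal polar factor. Let $v$ be the estimate of $G(\psi,1)$, projected onto the unit ball.

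If an instruction cannot be carried out, the algorithm reports failure. Set $B_a=I$ for idle letters. The learned representation of $w=a_1\cdots a_j$ is

$$z_w=B_{a_1}\cdots B_{a_j}v.$$

**Step 2 (Training the Head).** Keep the representation frozen. For a reference state $x$, fit a map from $z_w$ to $y(xw)$. Depending on the goal, we use a lookup table or a linear model.

### 2.3 Overview of Theoretical Results

We make two claims about this algorithm.

1. (Section 2.4) The vectors $z_w$ approximate the tests $U_wf$ up to one isometry. This holds for all words of polynomial length, including words the walk is unlikely to produce.
2. (Section 2.5) If $N$ or $D$ is small, one walk supplies all the data and the approximation can be made exact.

### 2.4 Finding the Representation With Pairwise Labels

**Theorem 1.** *There is a polynomial $p=p(m,d,1/\epsilon,1/\eta,1/\delta)$ with the following property. Given pairs of bias at most $1/p$ from any reversible automaton, Step 1 runs in time $p$. With probability at least $1-\delta$, its output has dimension $r\le5d/\epsilon$, and there is a linear isometry $J:\mathbb R^r\to\mathbb H$ such that*

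$$\|U_aJ-JB_a\|\le\eta\quad\text{for all }a,\qquad \|f-Jv\|^2\le\mathrm{opt}_d+\epsilon.$$

Telescoping over the letters of a word gives

$$\|U_wf-Jz_w\|\le\sqrt{\mathrm{opt}_d+\epsilon}+|w|\eta\qquad\text{for every }w.\tag{2}$$

The bounds do not involve the number of states, the number of classes, or any condition number. The dimension $r$ does not depend on $\eta$, so a longer horizon requires more pairs but no larger representation.

#### 2.4.1 Interpretations: Why Greedy Training Works

The tests of a given length have a second-moment operator of trace one. Only polynomially many of its eigenvalues can be large. A layer may discard much of the trace, but it discards little in any one direction. Later layers average over orthogonal maps, so they do not amplify this loss.

The two blocks of layers have different jobs. The first finds $d$ directions that carry as much of a long random test as possible. The second averages these directions over the walk. By reversibility, this moves their advantage back to $f$ itself, and it also makes them nearly invariant.

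### 2.5 Watching Suffices for Exact Learning

**Theorem 2.** *Consider one passive walk on a reversible automaton with arbitrary labels and an arbitrary initial state $x_0$.*

*(a) Given $n\ge D$, a learner can output the update graph and the value of every test at $x_0$.*

*(b) Given $n\ge N$, a learner can output the minimal equivalent automaton, with the state corresponding to $x_0$ marked.*

*Each learner succeeds with probability at least $1-\delta$, with time and walk length polynomial in $m$, $n$, and $1/\delta$. It reads only the letters, sufficient labels between times of the walk, and at most one full label per class.*

Either output computes $y(x_0w)$ exactly for every word, of any length. A learner that sees all labels can compute the sufficient labels itself, so the theorem covers the usual passive model.

Neither part implies the other. Let transpositions act on the $j$-element subsets of $\{1,\dots,2j\}$, each labeled by whether it contains $1$. For $j\ge2$, this gives $D=2j$ and $N=\binom{2j}{j}$. If they act on the $2j$ points instead, with half labeled $0$ and half labeled $1$, the two values are exchanged.

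## 3. A More General Guarantee: Large Automata

Both $N$ and $D$ can be exponential in the rank, as in the product of the two examples above. The labels may also be only approximately of low rank. The same representation handles both situations, given pairs of small bias, such as independent segments from uniform starting states.

**Theorem 3.** *Fix a horizon $L\ge1$, and suppose Step 1 has succeeded. A hidden state $x$ is fixed. In round $i$, the learner receives a word $w_i$ of length at most $L$, makes a prediction, and then sees $y(xw_i)$.*

*(a) Let $\epsilon\le1/2$ and $\eta=\epsilon/L$. Suppose $x$ is uniform and independent of the words and of Step 1. For every $s\ge5d/\epsilon^3$, an efficient linear head makes predictions $\hat f_i$ with*

$$\mathbb E\,\frac1s\sum_{i=1}^s\|\hat f_i-f(xw_i)\|^2\le\mathrm{opt}_d+11\epsilon.$$

*(b) Let $d\ge d_*$, $\epsilon=1/(64d)$, and $\eta=1/(8L\sqrt d)$. For every $x$ and every sequence of words, even an adaptive one, an efficient linear head misclassifies at most $8d$ times.*

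For example, let $w_i$ be the first $i\ell$ letters of a fresh walk. Part (a) then forecasts labels $\ell$ steps ahead, using a number of full labels that does not depend on $\ell$.

Part (a) also has a Fourier interpretation. Let $X$ be any finite group with a symmetric generating set. Truncate the Fourier series of $f$ to a set of irreducible representations $\pi$ closed under complex conjugation. The truncation generates an invariant subspace of dimension at most $\sum_\pi(\dim\pi)^2$. The learner therefore competes with every truncation for which this sum is at most $d$. It needs no knowledge of the group or its representations.

## 4. Why Inverse Letters Are Needed

In *learning with rounding* (Banerjee, Peikert, and Rosen, 2012), a secret $\sigma\in\mathbb Z_q^n$ defines

$$F_\sigma(\alpha)=\big\lfloor 2\,(\langle\alpha,\sigma\rangle\bmod q)/q\big\rfloor.$$

The task is to predict $F_\sigma$ from uniform labeled examples.

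**Theorem 4.** *If either part of Theorem 2 held for all permutation automata, then every $F_\sigma$ could be learned exactly from uniform examples in time polynomial in $n$, $q$, and $1/\delta$.*

No such algorithm is known. The number of examples here may exceed $q$, so hardness is a conjecture about rounding itself. We do not derive it from learning with errors.

The automaton in the proof has a clock and a register, and it shows an informative label only when the clock is zero. Even after inverse letters are added, short windows reveal only the coordinates of $\sigma$ near that clock position. Theorem 2 nevertheless learns the enlarged automaton.

## 5. Related Work

### 5.1 Learning Automata

**Active learning.** Angluin (1987) learns automata from membership and equivalence queries. Rivest and Schapire (1993, 1994) remove the reset and, for permutation automata, the equivalence queries. Tests, diversity, and update graphs are their notions. Their learners choose which letters to apply. Theorem 2 shows that this control is unnecessary for reversible automata.

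**Passive learning.** The closest result is that of Freund et al. (1997), who allow arbitrary transitions and require random labels. We allow arbitrary labels and require reversible transitions. Learning general automata from labeled words is cryptographically hard (Kearns and Valiant, 1994), even for uniform words (Daniely and Vardi, 2021). Giapitzakis et al. (2025) prove statistical query lower bounds for permutation semiautomata observed only at the ends of random words.

**Spectral learning.** Spectral algorithms factor an estimated Hankel matrix (Hsu, Kakade, and Zhang, 2012; Balle et al., 2014). Their guarantees depend on the least nonzero singular value of a chosen block, and this can be exponentially small. Our algorithm constructs its own combinations of long tests and has no such dependence.

### 5.2 Learning Fourier Representations

With membership queries, large Fourier coefficients can be found on the hypercube (Kushilevitz and Mansour, 1993) and on abelian groups (Akavia, Goldwasser, and Safra, 2003). Boneh (1995) extended the method to certain other explicitly given groups.

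For passive walks on the hypercube, Bshouty et al. (2005) used products of two labels to find large coefficients of low degree. Roch (2007) handled all degrees when coordinates are updated cyclically. Jackson and Wimmer (2014) obtained quasi-polynomial time for thresholds of parities under the ordinary walk. These algorithms see the states and use the coordinates of the cube. Theorem 1 allows hidden states and an unknown noncommutative action.

### 5.3 Layerwise Training

The division into a pairwise-trained body and a frozen-body head comes from Duan, Chang, and Príncipe (2023). The layer objective is a form of kernel alignment (Cristianini et al., 2001).

Growing a subspace by one tensor factor and then truncating it is a known technique. It appears in matrix product state tomography (Cramer et al., 2010), its agnostic version (Bakshi et al., 2024), and implicit moment estimation (Li and Liu, 2022). Lemma 2 adapts that argument. Extracting representations from spectral subspaces is also classical; see, for example, Gowers and Hatami (2017).

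Our additions are the passive implementation for arbitrary reversible actions, the second block of layers, and the rounding to exact automata. The second block is what frees Theorem 1 from any mixing assumption.

## 6. Conclusion

We showed that reversible permutation automata are exactly learnable in polynomial time from one passive walk, for every labeling. Pairwise labels determine the representation, and one full label per class completes the model. The representation remains useful on large automata that are only approximately simple. Without reversibility, the problem is as hard as learning with rounding.

Our polynomials have high degree, and we have not optimized them. We also leave open whether exact identification from a single walk is possible in time polynomial in the rank alone.

## Appendix A. Proof of Theorem 1

For a feature map $\phi$, define an operator into $\mathbb H$ by

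$$Z_\phi c=\mathbb E_w\,\langle\phi(w),c\rangle\,U_wf.$$

Since $\langle U_uf,U_wf\rangle=K(\bar uw)$, the definitions give

$$G(\phi,\psi)=Z_\phi^*Z_\psi,\qquad Z_{M\phi}=Z_\phi M^\top,\qquad Z_{\psi_a}=U_aZ_\psi,\qquad Z_1=f.\tag{3}$$

Define $\Phi(M)=\mathbb E_{a\in\Gamma}\,U_aMU_a^*$. This map preserves the semidefinite order, the identity, and the trace. It is a contraction in Frobenius norm, and reversibility makes it self-adjoint for the Frobenius inner product. Half the letters are idle, so its spectrum lies in $[0,1]$.

**Lemma 1.** *For a sufficiently large polynomial $p$, Step 1 runs in time $p$ and all its estimates have accuracy $\zeta/2$ with probability at least $1-\delta$.*

*Proof.* Suppose all earlier estimates were accurate. Then

$$G(\phi,\phi)\preceq\hat G(\phi)\preceq G(\phi,\phi)+\zeta I.\tag{4}$$

Adding a layer does not increase $\|\mathbb E\phi\phi^\top\|$. Instructions 2, 4, and 5 multiply it by at most $1/\theta$, $4/\epsilon$, and $k$, respectively. Every feature coordinate therefore has second moment at most $\kappa=4k/(\epsilon\theta)$. Every feature map has at most $kR$ coordinates.

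Consider one entry $T\phi_i(u)\psi_j(w)$. The words $u$ and $w$ are independent and uniform. Given the past, the entry has second moment at most $\kappa^2$, and its mean is within $\beta\kappa$ of the target. Martingale differences are orthogonal, so an average over $s$ pairs has root-mean-square Frobenius error at most $kR\kappa(\beta+s^{-1/2})$.

There are $2t+m+3$ estimates. Markov's inequality and a union bound over the first inaccurate one show that polynomial $s$ and $1/\beta$ suffice. Each word has length at most $4t+1$, and each feature is evaluated by a product of polynomially many matrices of polynomial size. ∎

From now on, assume all estimates are accurate.

**Lemma 2.** *Suppose $\operatorname{tr}(Z_\phi Z_\phi^*)\le d$, and let $\tilde\phi$ result from adding $t$ layers to $\phi$. Then*

$$0\preceq\Phi^t(Z_\phi Z_\phi^*)-Z_{\tilde\phi}Z_{\tilde\phi}^*\preceq2t\zeta I.$$

*Proof.* Consider one layer. We have $Z_{\phi'}(e_a\otimes c)=U_aZ_\phi c/\sqrt k$, and hence $Z_{\phi'}Z_{\phi'}^*=\Phi(Z_\phi Z_\phi^*)$.

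Put $\Pi=I-QQ^\top$. The layer subtracts the positive semidefinite operator $Z_{\phi'}\Pi Z_{\phi'}^*$. If $\Pi\ne0$, then by (4) its norm is

$$\|\Pi\,G(\phi',\phi')\,\Pi\|\le\lambda_{R+1}(\hat G(\phi'))\le d/R+\zeta\le2\zeta,$$

where $\lambda_j$ denotes the $j$th largest eigenvalue. The trace does not increase, so the same bound holds at every layer. Since $\Phi$ preserves order and fixes $I$, the errors add. ∎

**The first block.** Fix an invariant subspace $E$ with $\dim E\le d$. Let $Z=Z_\phi$ after instruction 1, and put $G=Z^*Z$. This matrix has size $\min(R,k^t)\ge d$. Let $(q_i,\lambda_i)_{i\le d}$ be the eigenpairs used in instruction 2.

By (4), Ky Fan's maximum principle, Lemma 2, and $\Phi(P_E)=P_E$,

$$\sum_{i\le d}\lambda_i\ge\operatorname{tr}(P_EZZ^*)\ge\operatorname{tr}\big(P_E\Phi^t(ff^*)\big)-2td\zeta=\|P_Ef\|^2-2td\zeta.$$

Instruction 2 produces $Z_0=ZQ(\Lambda+\theta I)^{-1/2}$. By (4), $Z_0^*Z_0\preceq I$. Thus $A_0=Z_0Z_0^*$ satisfies $0\preceq A_0\preceq I$ and has rank at most $d$.

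Using $\|Gq_i\|\ge q_i^\top Gq_i\ge\lambda_i-\zeta$ and the inequality $a^2/b\ge2a-b$ for $b>0$,

$$\operatorname{tr}(A_0ZZ^*)=\sum_{i\le d}\frac{\|Gq_i\|^2}{\lambda_i+\theta}\ge\sum_{i\le d}(\lambda_i-2\zeta-\theta).$$

**The second block.** Put $A=\Phi^t(A_0)$. Then $0\preceq A\preceq I$ and $\operatorname{tr}A\le d$. By self-adjointness of $\Phi$, Lemma 2, and the last two displays,

$$\langle f,Af\rangle=\operatorname{tr}\big(A_0\Phi^t(ff^*)\big)\ge\operatorname{tr}(A_0ZZ^*)\ge\|P_Ef\|^2-\frac\epsilon8-4td\zeta.\tag{5}$$

Moreover,

$$\mathbb E_a\|U_aAU_a^*-A\|_F^2=2\big\langle A_0,\Phi^{2t}(\mathrm{Id}-\Phi)A_0\big\rangle_F\le2d\max_{0\le x\le1}x^{2t}(1-x)\le\frac dt.$$

Consequently, for every letter,

$$\|U_aA-AU_a\|\le\sqrt{kd/t}\le\gamma\eta/4.\tag{6}$$

**The isometry.** Now let $Z$, $G$, and $\hat G$ refer to the feature map after instruction 3. We have $\operatorname{tr}G\le d$ and $\zeta\le\epsilon/20$. By (4), at most $5d/\epsilon$ eigenvalues of $\hat G$ are at least $\epsilon/4$. They cut $[\epsilon/4,\epsilon/2]$ into at most $6d/\epsilon$ intervals, one of which has length at least $\gamma$. So instruction 4 can be carried out, and $r\le5d/\epsilon$.

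Write $Z=VG^{1/2}$ with $V$ an isometry. This is possible because $\mathbb H$ is infinite-dimensional. With $Q$ and $\Lambda$ from instruction 4, define

$$\hat A=V\hat GV^*,\qquad J=VQ,\qquad P=JJ^*.$$

Then $J$ is an isometry and $\hat AJ=J\Lambda$. On the orthogonal complement of the range of $J$, we have $0\preceq\hat A\preceq\mu I$. Lemma 2 and (4) give

$$\|\hat A-A\|\le2t\zeta,\qquad\|\hat A\|\le1+\zeta.$$

In particular, $\langle f,\hat Af\rangle\le\|Pf\|^2+\zeta+\epsilon/2$. Combining this with (5) and (1),

$$\|Pf\|^2\ge\|P_Ef\|^2-\frac{5\epsilon}8-7td\zeta\ge\|P_Ef\|^2-\frac{3\epsilon}4.\tag{7}$$

To show approximate invariance, we use the argument of Davis and Kahan (1970). For $\Delta=(I-P)U_aJ$,

$$\Delta\Lambda-\hat A\Delta=(I-P)(U_a\hat A-\hat AU_a)J.$$

Here $\|\Delta\Lambda\|\ge(\mu+\gamma)\|\Delta\|$ and $\|\hat A\Delta\|\le\mu\|\Delta\|$. By (6),

$$\|\Delta\|\le\frac\eta4+\frac{4t\zeta}\gamma\le\frac\eta4+\frac\eta{25}.\tag{8}$$

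**The output.** We have $Z_\psi=VG^{1/2}Q\Lambda^{-1/2}$ and $J=V\hat G^{1/2}Q\Lambda^{-1/2}$. By (4), $\|Z_\psi\|\le1$. Operator monotonicity of the square root gives $\|\hat G^{1/2}-G^{1/2}\|\le\sqrt\zeta$. Therefore

$$\|Z_\psi-J\|\le\nu:=2\sqrt{\zeta/\epsilon}\le\eta\sqrt\epsilon/100,$$

where the last step uses (1) and $t\ge32$. Since $\zeta\le\nu$, (3) yields

$$\|C_a-J^*U_aJ\|\le3\nu,\qquad\|v-J^*f\|\le2\nu.$$

Together with (8), this gives $\|U_aJ-JC_a\|\le\eta/2$. Both $U_aJ$ and $J$ are isometries, so every singular value of $C_a$ is within $\eta/2$ of $1$. Hence $\|B_a-C_a\|\le\eta/2$, which proves the first inequality of the theorem.

Finally, (7) gives

$$\|f-Jv\|^2=1-\|Pf\|^2+\|v-J^*f\|^2\le\|f-P_Ef\|^2+\epsilon.$$

The isometry $J$ does not depend on $E$, so we may take the infimum over $E$. ∎

## Appendix B. Proof of Theorem 2

We use two standard facts.

**Lemma 3.** *Suppose $\Gamma$ acts reversibly and transitively on a set of at most $M$ points. Then $\tau$ steps of the walk contract the Euclidean norm of every mean-zero function by a factor of at most $e^{-\tau/(kM^2)}$. In particular, every $\tau$-step transition probability is within this amount of uniform.*

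*Proof.* The transition matrix is symmetric and positive semidefinite. Let $h$ have mean zero and $\sum h^2=1$. Two of its values differ by at least $M^{-1/2}$. A simple path of fewer than $M$ edges joins the corresponding points, and each edge has transition probability at least $1/k$. By Cauchy–Schwarz, the Dirichlet form of $h$ is at least $1/(kM^2)$. This bounds the spectral gap from below. ∎

**Lemma 4.** *Let $E_*$ be the span of the tests, and let $\rho$ be the average of $gg^*$ over all tests $g$.*

*(i) For every state $x$, the map $\mathrm{ev}_x:h\mapsto h(x)$ on $E_*$ has squared Frobenius norm $d_*$.*

*(ii) For every test $g$ and every $h\in\mathbb H$, we have $\langle h,g\rangle^2\le d_*\langle h,\rho h\rangle$.*

*Proof.* (i) The squared norm is $\sum_j\|h_j(x)\|^2$ for any orthonormal basis $(h_j)$ of $E_*$. Applying $U_a$ to the basis shows that it is the same at $x$ and $xa$. It is therefore constant, and its average over $x$ is $d_*$.

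(ii) The operator $\rho$ is invertible on $E_*$ and commutes with every $U_a$. So $\langle g,\rho^{-1}g\rangle$ is the same for all tests, and its average is $d_*$. Apply Cauchy–Schwarz to $\langle\rho^{1/2}h,\rho^{-1/2}g\rangle$. ∎

**Pairs from one walk.** To obtain a pair, let $\tau$ steps pass. Then record the next $\ell$ letters $w$ and the sufficient label of their endpoints. Condition on $w$ and on the history before the wait, which ends at some state $x$. If $u$ is the waiting word, the bit has mean

$$\mathbb E_u\big\langle(U_uf)(x),\,(U_uU_wf)(x)\big\rangle.$$

If $N\le n$, apply Lemma 3 to the state $xu$. For a uniform state, the mean is $K(w)$.

If $D\le n$, apply Lemma 3 to the pair of tests $(U_uf,U_uU_wf)$, reading $u$ from right to left. Its orbit has at most $n^2$ points. Averaging over this orbit is the same as averaging over the permutation group generated by the letters. A uniform element of that group sends $x$ to a uniform state, so the orbit average is again $K(w)$.

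In both cases the bias is at most $n^2e^{-\tau/(kn^4)}$. Thus Theorem 1 applies with a polynomial waiting time. We run it with failure probability $\delta/3$.

**Part (a).** Take $d=n$, $\epsilon=1/(64n)$, and $\eta=1/(8n^{3/2})$. By (2),

$$\|U_wf-Jz_w\|\le\frac1{4\sqrt n}\qquad\text{for }|w|\le n.$$

Two distinct tests differ at some state by a vector of norm $\sqrt2$. By Lemma 4(i), their distance in $\mathbb H$ is at least $\sqrt{2/n}$. So, for words of length at most $n$,

$$U_uf=U_wf\iff\|z_u-z_w\|\le0.7/\sqrt n.$$

Run breadth-first search from the empty word, comparing each extension $aw$ with the representatives found so far. Every word examined has length at most $D$. The search recovers the update graph, and with it the test of every word.

After the walk has read $w$, its label is the value at $x_0$ of the known test $U_wf$. After a further block $u$, the test is $U_w(U_uf)$. By Lemma 3, a block of polynomial length reaches each test with conditional probability at least $1/(2n)$. After $\lceil2n\ln(3n/\delta)\rceil$ blocks, every test has occurred with probability at least $1-\delta/3$.

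Keep one time for each test. Group these times by sufficient labels, and read one full label per group.

**Part (b).** Put $\xi=1/(20n^2)$. Choose polynomially bounded integers $s$ and $\tau$ with

$$s^{-1/2}\le\delta\xi^2/6,\qquad e^{-\tau/(kn^4)}\le\delta\xi^2/6.$$

This $\tau$ is separate from the waiting time used in Step 1. Put $L=s\tau+n$, and run Step 1 with $d=n^2$, $\epsilon=\xi^2/4$, and $\eta=\xi/(2L)$. By (2),

$$\|U_wf-Jz_w\|\le\xi\qquad\text{for }|w|\le L.\tag{9}$$

Let $x$ be the state when Step 1 ends. For $i\le s$, let $w_i$ consist of the next $i\tau$ letters, and put $g_i=U_{w_i}f$. Obtain the labels $y(xw_i)$ from sufficient labels and one full label per class.

*The observed tests are representative.* Identify $gg^*$ with the matrix-valued function $(x',x'')\mapsto g(x')g(x'')^\top$, and extend this linearly. The Frobenius norm becomes the $L^2$ norm on $X^2$, and $\Phi$ becomes the walk on pairs of states. The operator $\rho$ is the average of $ff^*$ over each orbit of this walk. Lemma 3 gives

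$$\|\Phi^\tau(ff^*)-\rho\|_F\le e^{-\tau/(kn^4)}.$$

Given $w_{i-1}$, with $w_0$ empty, the mean of $g_ig_i^*$ is $U_{w_{i-1}}\Phi^\tau(ff^*)U_{w_{i-1}}^*$. This is equally close to $\rho$, because $\rho$ commutes with every $U_a$. Also $\|g_ig_i^*\|_F=1$.

Put $\hat\rho=s^{-1}\sum_ig_ig_i^*$. By orthogonality of martingale differences, $\|\hat\rho-\rho\|_F$ has root mean square at most $\delta\xi^2/3$. So $\|\hat\rho-\rho\|\le\xi^2$ with probability at least $1-\delta/3$. Assume this holds.

*The head is correct on all words of length at most $L$.* For each class $c$, let $\omega_c$ minimize the ridge objective

$$\frac1s\sum_i\big(\langle\omega,z_{w_i}\rangle-\mathbf 1(y(xw_i)=c)\big)^2+\xi^2\|\omega\|^2.$$

For classes that were not observed, $\omega_c=0$. Let $h_c\in\mathbb H$ represent the functional $g\mapsto g(x)_c$, so that $\|h_c\|=\sqrt N$. By (9), the objective at $J^*h_c$ is at most $2n\xi^2$. Hence $\|\omega_c\|^2\le2n$, and the mean squared residual of $\omega_c$ is at most $2n\xi^2$.

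Put $h=J\omega_c-h_c$, so that $\|h\|^2\le6n$. For $|w|\le L$, (9) gives

$$\big|\langle\omega_c,z_w\rangle-\mathbf 1(y(xw)=c)-\langle h,U_wf\rangle\big|\le\sqrt{2n}\,\xi.\tag{10}$$

Applying (10) to the words $w_i$ yields $\langle h,\hat\rho h\rangle\le8n\xi^2$. It follows that $\langle h,\rho h\rangle\le14n\xi^2$. By Lemma 4(ii) and (10), every word of length at most $L$ satisfies

$$\big|\langle\omega_c,z_w\rangle-\mathbf 1(y(xw)=c)\big|\le\big(\sqrt{14n^3}+\sqrt{2n}\big)\xi<\tfrac12.$$

Rounding therefore computes $y(xw)$ exactly for all these words.

*Recovering the automaton.* If two states are inequivalent, their orbit in $X^2$ contains a pair with different labels. By Lemma 3, a uniform word of length $\tau$ distinguishes them with probability at least $1/(2n^2)$.

Generate $\lceil2n^2\ln(3n^2/\delta)\rceil$ such words internally. With probability at least $1-\delta/3$, they distinguish every inequivalent pair. Using them as suffixes, the head decides whether $xu$ and $xu'$ are equivalent for any $|u|,|u'|\le n$.

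Breadth-first search now constructs the minimal automaton, with the class of $x$ marked. Undoing the letters read before $x$ locates the class of $x_0$. The three failure probabilities sum to at most $\delta$. ∎

## Appendix C. Proof of Theorem 3

Write $z_i=z_{w_i}$ and $f_i=f(xw_i)$. Note that $\|z_i\|\le1$. Both heads are linear maps $W:\mathbb R^r\to\ell^2(\mathbb N)$ that start at zero, and only their nonzero rows are stored.

**Part (a).** We use the Widrow–Hoff rule, following the analysis of Cesa-Bianchi, Long, and Warmuth (1996). Predict $\hat f_i=W_iz_i$, put $b_i=f_i-\hat f_i$, and set $W_{i+1}=W_i+\epsilon\,b_iz_i^\top$.

For any linear map $S$, put $b_i'=f_i-Sz_i$. Then

$$\begin{aligned}\|W_{i+1}-S\|_F^2-\|W_i-S\|_F^2&\le2\epsilon\langle b_i,b_i'-b_i\rangle+\epsilon^2\|b_i\|^2\\&\le-\epsilon\|b_i\|^2+\frac{\epsilon}{1-\epsilon}\|b_i'\|^2.\end{aligned}$$

The second step uses $2\langle b,b'\rangle\le(1-\epsilon)\|b\|^2+\|b'\|^2/(1-\epsilon)$. Summing over $i$,

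$$\sum_i\|b_i\|^2\le\frac1{1-\epsilon}\sum_i\|b_i'\|^2+\frac{\|S\|_F^2}\epsilon.$$

Choose $Sc=(Jc)(x)$. Since $J$ is an isometry, $\mathbb E_x\|S\|_F^2=r$. By (2) and $\mathrm{opt}_d\le1$,

$$\mathbb E_x\|b_i'\|^2=\|U_{w_i}f-Jz_i\|^2\le\big(\sqrt{\mathrm{opt}_d+\epsilon}+\epsilon\big)^2\le\mathrm{opt}_d+4\epsilon.$$

The expected average loss is therefore at most

$$(1+2\epsilon)(\mathrm{opt}_d+4\epsilon)+\frac r{\epsilon s}\le\mathrm{opt}_d+11\epsilon.$$

**Part (b).** Choose $S=\mathrm{ev}_xP_{E_*}J$. Lemma 4(i) and (2) give $\|S\|_F^2\le d$ and

$$\|Sz_i-f_i\|=\|\mathrm{ev}_xP_{E_*}(Jz_i-U_{w_i}f)\|\le\tfrac14.$$

Run the multiclass perceptron. It predicts a largest coordinate $\hat c$ of $Wz_i$. If the true class $c$ is different, it adds $(e_c-e_{\hat c})z_i^\top$ to $W$.

Each mistake increases $\langle W,S\rangle_F$ by at least $1-\sqrt2/4\ge1/2$, and increases $\|W\|_F^2$ by at most $2$. After $M$ mistakes, Cauchy–Schwarz gives $M/2\le\sqrt{2Md}$. Hence $M\le8d$. ∎

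## Appendix D. Proof of Theorem 4

Take the states $(j,b)\in\mathbb Z_n\times\mathbb Z_q$ and the alphabet $\mathbb Z_q$, with

$$(j,b)\,a=(j+1,\ b+a\sigma_j).$$

Every letter is a permutation. Label $(0,b)$ by $\lfloor2b/q\rfloor$, where $0\le b<q$, and label all other states by $2$. Start at $(0,0)$ and restrict to its orbit. Then $N\le nq$.

The test of a word $w$ is determined by $|w|\bmod n$ and by the amount $w$ adds to the register when started at clock $-|w|$. So $D\le nq$ as well.

Given uniform examples $(\alpha_i,F_\sigma(\alpha_i))$, put $\alpha_0=0$. In round $i$, present the $n$ coordinates of $\alpha_i-\alpha_{i-1}$ as letters. These letters are independent and uniform. At the end of the round, the state is $(0,\langle\alpha_i,\sigma\rangle)$, whose label $F_\sigma(\alpha_i)$ is known. All labels within a round equal $2$.

We have therefore simulated the passive walk exactly. Evaluating the learner's output on the word $\alpha$ from the initial state gives $F_\sigma(\alpha)$. ∎
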